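\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathcal P}
\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\it #1}. }{\hfill$\triangle$\par\medskip}

\title{Oakes' example and randomized forecasting\\ for uncountable families of selection rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk and Shafer proved that a randomizing forecaster can pass any countable
family of martingale tests. Dawid's calibration criterion, in the form stated
by V'yugin, involves uncountably many tests: the average error must vanish on
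every interval that the forecasts visit infinitely often, however rarely.

We show that this criterion can be met with probability one, for all intervals
and even for all convex sets of forecasts at once. It cannot be met for all open
sets. Under mild regularity assumptions we characterize the families of sets for
which it can be met. For polytopes and $m\ge3$ outcomes, the optimal error
exponent in terms of the number of visits is $\max\{1/2,(m-3)/(m-2)\}$.

With two outcomes, calibration on all intervals can be combined with the
guarantee of Vovk and Shafer. With three or more outcomes, their guarantee is
incompatible with calibration on all polytopes, whatever randomization and
precision the forecaster uses.
\end{abstract}

\section{Introduction}

Vovk and Shafer~\cite{VS} proved that a forecaster who may randomize can pass
any countable family of martingale tests, whatever the outcomes are. Their
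theorem followed the calibration results of Foster and Vohra~\cite{FV},
Lehrer~\cite{Le}, and Sandroni, Smorodinsky and Vohra~\cite{SSV}.
V'yugin~\cite{Vy} found a limit to it. If the points between which the forecaster
randomizes stay a fixed distance apart, then Oakes' counterexample~\cite{Oa} to
deterministic calibration works again.

We ask what remains of Oakes' example when precision is not restricted. The
central problem stated in~\cite{Vy} is to make the average error tend to zero on
\emph{every} interval into which the forecasts fall infinitely often. Such an
interval may be chosen in hindsight and may be visited arbitrarily rarely.
Theorems about countable families do not cover this requirement, and even the
true probabilities can violate it. We solve the problem and obtain three results.

First, we determine on which families of sets a forecaster can be calibrated
simultaneously. Call a family \emph{discretizable} if, for every $r>0$, one finite
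set meets each member in an $r$-net of that member. A Borel family of regular sets
can be calibrated if and only if it is a countable union of discretizable families
(Theorem~\ref{t:main}). All convex sets can be calibrated at once, while some
families of Vapnik--Chervonenkis dimension one cannot.

Second, we bound the error on a polytope by a power of the number $N$ of visits
to it, with no dependence on elapsed time. The best exponent is $1/2$ for two,
three and four outcomes, and $(m-3)/(m-2)$ for $m\ge5$ outcomes
(Theorem~\ref{t:rate}). For intervals the error is $O(\sqrt{N\ln N})$.

Third, a forecaster can be calibrated on all polytopes while keeping the capital
of an arbitrary given Skeptic bounded if and only if there are two outcomes
(Theorem~\ref{t:skeptic}).

Section~\ref{s:back} gives definitions and discusses earlier work.
Section~\ref{s:game} describes the game and the tools used by the two players.
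The three theorems are proved in Sections~\ref{s:main}, \ref{s:rate}
and~\ref{s:skeptic}.

\section{Background}\label{s:back}

We identify the $d+1$ possible outcomes with the points of
$\Omega=\{0,e_1,\dots,e_d\}\subset\mathbb R^d$. A forecast is a point $p$ of the
simplex $\PP=\operatorname{conv}\Omega$. It stands for the distribution on
$\Omega$ with mean $p$, and $p(\omega)$ is the probability of $\omega$. Binary
forecasting is the case $d=1$, $\PP=[0,1]$. We write $|\cdot|$ for the maximum
norm, so $\PP$ has diameter $1$. A \emph{box} is the intersection of $\PP$ with a
product of open intervals. It is \emph{rational} if their endpoints are.

For forecasts $p_1,p_2,\dots$, outcomes $\omega_1,\omega_2,\dots$ and a set
$C\subseteq\PP$, put
\[
N_C(n)=\sum_{i\le n}\one_C(p_i),\qquad
E_C(n)=\sum_{i\le n}\one_C(p_i)(\omega_i-p_i).
\]
Following Dawid~\cite{Da82,Da85}, we call the forecasts \emph{calibrated on} $C$
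if either $N_C(n)$ is bounded or
\begin{equation}\label{e:cal}
E_C(n)/N_C(n)\to0 .
\end{equation}
In~\cite{Vy}, binary forecasts are called well-calibrated if this holds for all
intervals $C$.

Oakes~\cite{Oa} observed that each deterministic forecaster violates
(\ref{e:cal}), on some sequence, for one of the two halves of $[0,1]$.
Randomization removes this obstacle~\cite{FV}, and a small random rounding is
enough~\cite{KF}. Condition (\ref{e:cal}) can be secured for countably many
selection rules~\cite{SSV,VS}, or for almost all rules with respect to a given
measure~\cite{Le}.

The results we know that hold for all members of an uncountable family compare the
error with the elapsed time $n$. Mannor and Stoltz~\cite{MS} obtain $E_C(n)=o(n)$
for all Borel sets. Foster, Rakhlin, Sridharan and Tewari~\cite{FRST} treat
infinite classes of checking rules by means of sequential covers. Noarov,
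Ramalingam, Roth and Xie~\cite{NRRX} give bounds that do shrink with $N_C$ for a
finite family, and Roth and Shi~\cite{RS} apply their method to the intervals and
convex subsets of a grid. These bounds still grow with the horizon, so they do not
give (\ref{e:cal}) for a set that is visited rarely enough.

The difficulty is visible in a bisection example, of the kind used by Qiao and
Zhao~\cite{QZ}. Let $p_1=1/2$ and $p_{n+1}=p_n+(2\omega_n-1)4^{-n}$, and let $p_n$
be the true conditional probability that $\omega_n=1$. If $x=\lim p_n$, then the
interval $[0,x)$ selects exactly the steps with $\omega_n=1$. So the true
probabilities are almost surely not well-calibrated. In particular, no martingale
test can enforce calibration on all intervals.

Our forecasters refine a dyadic partition according to local visit counts. Such
partitions are used for finite-horizon multicalibration by Huang, Morgenstern,
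Roth and Zhang~\cite{HMRZ}. The additional idea here is to issue many coarse
forecasts on all sides of a cell before any finer forecast is allowed there. A set
that receives a very precise forecast has then already received many coarse ones,
and these outweigh what can be gained by choosing the set in hindsight.

\section{Game-theoretic randomized forecasting}\label{s:game}

We use the forecasting game of~\cite{VS,Vy} with a genuine random number
generator. Skeptic will join it in Section~\ref{s:skeptic}.

\medskip\noindent
FOR $n=1,2,\dots$\\
\hspace*{1em}Forecaster announces a probability distribution $P_n$ on $\PP$.\\
\hspace*{1em}Reality announces $\omega_n\in\Omega$.\\
\hspace*{1em}Random Number Generator draws $p_n$ from $P_n$.\\
ENDFOR
\medskip

Formally, a strategy of Forecaster is a sequence of Borel functions
$p_n=f_n(\omega_{<n},u_{\le n})$. Here $u_n$ is uniform on $[0,1]$ and independent
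of $(\omega_{\le n},u_{<n})$. A strategy of Reality gives the conditional
distribution of $\omega_n$ given $(\omega_{<n},u_{<n})$. Forecaster's strategy is
\emph{finitely supported} if each $f_n$ takes finitely many values. No lower bound
on their spacing is imposed.

A strategy is \emph{universal for} a family $\CC$ of subsets of $\PP$ if, against
every strategy of Reality, with probability one the forecasts are calibrated on
all $C\in\CC$ and on all rational boxes. The exceptional null set may not depend on
$C$. The boxes are included so that Forecaster cannot succeed by merely staying
outside the sets of $\CC$.

\subsection*{A tool for Forecaster}

Our strategies first draw a preliminary forecast $q_n\in\PP$. They then draw $p_n$
from a finitely supported distribution that depends on $q_n$ and on the past
triples $(q_i,p_i,\omega_i)$. We call this second stage a \emph{rounding rule}.

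A \emph{test} is a sequence of factors $Y_n\ge0$, each a function of the past and
of $(q_n,p_n,\omega_n)$, with the following property. For every past and every
value $q$ of $q_n$, the mean of $Y_n$ is at most $1$ when $p_n$ follows the rounding
rule and, independently, $\omega_n$ has distribution $q$. The next lemma is the
minimax argument of Vovk and Shafer~\cite{VS} in the form we need.

\begin{lemma}\label{l:minimax}
Fix a rounding rule, countably many tests $Y^\iota$, and summable weights
$\pi_\iota>0$. Forecaster can draw each $q_n$ from a finite set so that, against
every strategy of Reality, almost surely
\[
W:=1+\sup_n\sum_\iota\pi_\iota\prod_{i\le n}Y^\iota_i<\infty .
\]
\end{lemma}

\begin{pf}
Let $W_n$ be the weighted sum at step $n$. By compactness there is a finite set
$H_n$ of strictly positive distributions such that each $\theta\in\PP$ satisfies
$\theta(\omega)\le(1+2^{-n})q(\omega)$ for some $q\in H_n$ and all $\omega$.

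Given the past, let $\varphi(q,\omega)$ be the mean of $W_n$ over the rounding when
$q_n=q$ and $\omega_n=\omega$. Then $\sum_\omega q(\omega)\varphi(q,\omega)\le W_{n-1}$.
So $\varphi$ is finite on $H_n\times\Omega$, and every mixed move $\theta$ of
Reality has a reply $q\in H_n$ with
$\sum_\omega\theta(\omega)\varphi(q,\omega)\le(1+2^{-n})W_{n-1}$. By the minimax
theorem, some distribution on $H_n$ achieves this bound against every $\omega$.
If Forecaster uses it, $W_n/\prod_{i\le n}(1+2^{-i})$ is a nonnegative
supermartingale, hence almost surely bounded.
\end{pf}

\subsection*{Tools for Reality}

A \emph{schedule} is a sequence $\theta_1,\theta_2,\dots$ in $\PP$. Under a
schedule the outcomes have means $\theta_n$ and are independent of each other and
of the $u_i$. Call a strategy of Forecaster \emph{admissible} if, on every fixed
outcome sequence, it is almost surely calibrated on all rational boxes. By
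Fubini's theorem the same then holds under every schedule.

\begin{lemma}\label{l:track}
Let the strategy be admissible, and let $Q$ be a product of closed intervals,
possibly a point. If $\theta_n\in Q$ for all large $n$, then $\dist(p_n,Q)\to0$
almost surely.
\end{lemma}

\begin{pf}
Each point of $\PP\setminus Q$ lies in a rational box $B$ that is separated from
$Q$ by a positive gap in some coordinate. If $N_B(n)\to\infty$, the martingale
strong law gives $\sum_{i\le n}\one_B(p_i)(\omega_i-\theta_i)=o(N_B(n))$ almost
surely, which contradicts calibration on $B$. So each such box is visited finitely
often. For $\epsilon>0$, finitely many of them cover
$\{p\in\PP:\dist(p,Q)\ge\epsilon\}$.
\end{pf}

We shall continue a finite schedule by \emph{trials} $j=1,2,\dots$. During trial
$j$ the mean is a constant $\theta^{(j)}$. It is either determined by the earlier
schedule or drawn at random independently of the past. Let $\omega^{(j)}$ be a most
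probable outcome under $\theta^{(j)}$. Let $R_j$ be a Borel neighbourhood of
$\theta^{(j)}$ in $\PP$, which may depend measurably on $\theta^{(j)}$ and on the
play before the trial. Put $L_j=\lfloor\log_{d+1}j\rfloor$.

Trial $j$ \emph{succeeds} if at least $L_j$ of its forecasts fall in $R_j$, and the
outcome is $\omega^{(j)}$ at the first $L_j$ of these steps. Let $\mathcal F_j$ be
the $\sigma$-field generated by the schedule and the play before trial $j$.

\begin{lemma}\label{l:trials}
For an admissible strategy, the lengths of the trials can be chosen as functions
of the schedule alone so that the following holds. If each event $A_j$ is
determined by $\mathcal F_j$ and $\theta^{(j)}$, then almost surely on
$\{\sum_j\mathbf P(A_j\mid\mathcal F_j)/j=\infty\}$ there are infinitely many $j$
for which $A_j$ occurs and trial $j$ succeeds.
\end{lemma}

\begin{pf}
If trial $j$ lasted forever, the forecasts would converge to $\theta^{(j)}$ by
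Lemma~\ref{l:track}. Give it the least positive length for which, given the
schedule, fewer than $L_j$ of its forecasts fall in $R_j$ with probability at most
$2^{-j}$. Almost surely this shortfall occurs only finitely often.

Let $T_j$ be the event that the outcome is $\omega^{(j)}$ at the first $L_j$ visits
to $R_j$ in trial $j$, or at all of them if there are fewer. Given $\mathcal F_j$
and $\theta^{(j)}$, it has probability at least $(d+1)^{-L_j}\ge1/j$. Apply
L\'evy's conditional Borel--Cantelli lemma to $A_j\cap T_j$.
\end{pf}

Fix a strategy of Forecaster. Call an event \emph{enforceable} if it is a countable
union of Borel events, each depending on finitely many steps, and every finite
schedule has an infinite continuation under which the event has probability one.
By Fubini's theorem it suffices to find a random continuation that is independent
of the play.

\begin{lemma}\label{l:enforce}
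Given countably many enforceable events, there is a fixed outcome sequence on
which almost surely all of them occur.
\end{lemma}

\begin{pf}
List the events so that each appears infinitely often. At stage $m$, continue the
current finite schedule so as to enforce the $m$th event. Stop at a fixed time by
which it has occurred with probability at least $1-2^{-m}$. Under the resulting
schedule every event has probability one. Now apply Fubini's theorem.
\end{pf}

\section{Universal forecasting for a family of sets}\label{s:main}

A family $\mathcal A$ of subsets of $\PP$ is \emph{discretizable} if for every $r>0$
there is a finite set $F\subset\PP$ such that
\[
\dist(x,C\cap F)\le r\qquad\text{for all }C\in\mathcal A\text{ and all }x\in C .
\]
Here $\dist(x,\emptyset)=\infty$. Any larger $F$ has the same property.

A set $C\subseteq\PP$ is \emph{regular} if, in the topology of $\PP$, it is contained
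in the closure of its interior and no point of $\Omega$ lies on its boundary. A
\emph{Borel family} is a family $\{C_z:z\in Z\}$ for which $Z$ is a Polish space and
$\{(z,p):p\in C_z\}$ is a Borel set.

\begin{theorem}\label{t:main}
\begin{itemize}
\item[\rm(a)] If $\CC$ is a countable union of discretizable families, then some
finitely supported strategy is universal for $\CC$.
\item[\rm(b)] If $\CC$ is a Borel family of regular sets and some strategy is
universal for $\CC$, then $\CC$ is a countable union of discretizable families.
\end{itemize}
\end{theorem}

A \emph{cell of level} $k$ is a nonempty intersection of $\PP$ with a half-open
dyadic cube of side $2^{-k}$.

\begin{pf}[Proof of (a)]
A family with one member is discretizable, so we may assume that $\CC$ contains the
rational boxes. Write $\CC=\bigcup_m\mathcal A_m$ with each $\mathcal A_m$
discretizable. Choose finite sets $F_1\subseteq F_2\subseteq\cdots$ such that
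\begin{equation}\label{e:net}
\dist(x,C\cap F_k)\le2^{-k}\quad\text{whenever }
x\in C\in\mathcal A_1\cup\dots\cup\mathcal A_k\cup\{\PP\}.
\end{equation}
Put $\ell_k=k+\#F_k$. For a cell $J$ of level $k\ge1$, let
\[
F(J)=\{y\in F_k:\dist(y,J)\le2\cdot2^{-k}\},
\]
a nonempty set. Give $J$ a list in which each point of $F(J)$ appears
$(k+1)\ell_{k+1}$ times.

The rounding rule is deterministic. Among the cells containing $q_n$ whose lists
are not exhausted, take the one of least level, and let $p_n$ be the next entry of
its list. Call that level the level of step $n$. At a step of level $k$ we have
$|p_n-q_n|\le3\cdot2^{-k}$. There are finitely many steps of each level, so
\begin{equation}\label{e:close}
p_n-q_n\to0 .
\end{equation}

For integers $k,l\ge1$, a set $V\subseteq F_k$ and $v\in\{\pm e_1,\dots,\pm e_d\}$, put
\[
Y_n=\exp\bigl(\one_V(p_n)\,(l^{-1}\langle v,\omega_n-q_n\rangle-l^{-2})\bigr).
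\]
This is a test by Hoeffding's lemma. Give it weight $2^{-\ell_k-l}$. By
Lemma~\ref{l:minimax}, almost surely, for all $k,l,V$ and $n$,
\begin{equation}\label{e:noise}
\Bigl|\sum_{i\le n}\one_V(p_i)(\omega_i-q_i)\Bigr|
\le\frac{N_V(n)}{l}+l(\ln W+\ell_k+l).
\end{equation}

Fix such a play and any $C\in\mathcal A_m$ with $N_C(n)\to\infty$. Let $k=k(n)$ be
the largest level of a step $i\le n$ with $p_i\in C$. Then $k(n)\to\infty$, and up to
time $n$ the set $V=C\cap F_k$ selects the same steps as $C$.

Suppose that $k>m$. Some cell $J$ of level $k$ has issued a forecast
$y\in C\cap F(J)$. The list of its parent cell $J'$ was exhausted before that. By
(\ref{e:net}) there is $y'\in C\cap F_{k-1}$ with $|y-y'|\le2^{-(k-1)}$. Then
\[
\dist(y',J')\le2^{-(k-1)}+2\cdot2^{-k}=2\cdot2^{-(k-1)},
\]
so $y'\in F(J')$. Hence $N_C(n)\ge k\ell_k$, and $\ell_{k(n)}=o(N_C(n))$.
Now (\ref{e:close}) and (\ref{e:noise}) give $\limsup|E_C(n)|/N_C(n)\le1/l$ for
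every $l$.
\end{pf}

For part (b) we use three facts from descriptive set theory
\cite[13.1, 13.3, 29.26, 18.1]{Ke}. Let $X$ and $X'$ be Polish spaces.
\begin{itemize}
\item[(D1)] Countably many Borel subsets of $X$ can be made clopen in a finer Polish
topology.
\item[(D2)] If $A\subseteq X\times X'$ is analytic and $\nu$ is a Borel probability
measure on $X'$, then $\{x:\nu(A_x)>0\}$ is analytic.
\item[(D3)] An analytic $A\subseteq X\times X'$ with nonempty sections $A_x$ has a
universally measurable selector.
\end{itemize}
The first step below is modelled on the proofs of Hurewicz-type dichotomies, such
as the one in~\cite{Ke77}. The last step replaces a mixed strategy by a sample from
it, as Lipton and Young~\cite{LY} do for finite games.

\begin{pf}[Proof of (b)]
Let $\CC=\{C_z:z\in Z\}$. Call $A\subseteq Z$ \emph{small} if $\{C_z:z\in A\}$ is a
countable union of discretizable families. Subsets and countable unions of small
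sets are small. We assume that $Z$ is not small and show that no strategy is
universal. In Steps 1--3 the strategy is finitely supported and admissible.

\smallskip\noindent{\it Step 1: a nowhere small subfamily.}
Let $D$ be the countable set consisting of all possible forecasts and all rational
points of $\PP$. By (D1) we may assume that $\{z:p\in C_z\}$ is clopen for each
$p\in D$. Let $Z_\rho$ be the set of $z$ such that, for each $\omega\in\Omega$, the
function $\one_{C_z}$ is constant on the rational points $p\in\PP$ with
$|p-\omega|<\rho$. These sets are closed. By regularity the sets $Z_{1/m}$ cover
$Z$, so some $Z_\rho$ is not small.

Remove from $Z_\rho$ all its small relatively open subsets. Their union is small,
because the topology has a countable base. What remains is a nonempty closed set
$Z^*$ with no nonempty small relatively open subset.

\smallskip\noindent{\it Step 2: members that avoid earlier forecasts.}
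Let $O\subseteq Z^*$ be nonempty and relatively open. The family $\{C_z:z\in O\}$ is
not discretizable. So there is $r\in(0,\rho/4)$ such that for every finite $F$ we can
find $z\in O$ and $x\in C_z$ with $\dist(x,C_z\cap F)>r$. Cover $\PP$ by finitely many
boxes with sides less than $r/4$. One of them, $B$, contains such an $x$ for every
$F$. Indeed, otherwise we could choose for each box an $F$ for which it fails, and
take the union of these sets.

Let $Q$ be the closure of the product of intervals defining $B$, and let
$U=\{p\in\PP:\dist(p,Q)<r/4\}$. This set is convex and has diameter less than $r$.
Therefore
\begin{equation}\label{e:avoid}
\text{for every finite $F$ there is $z\in O$ with }
C_z\cap B\ne\emptyset\text{ and }C_z\cap U\cap F=\emptyset .
\end{equation}
By regularity, the interior of such a $C_z$ meets $B$.

Apply (\ref{e:avoid}) with $F$ consisting of one rational point of $B$. The resulting
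$C_z$ omits that point and contains another rational point of $B$. Since
$z\in Z_\rho$, the box $B$ does not lie in the open $\rho$-ball around any outcome.
Hence
\begin{equation}\label{e:far}
|\omega-p|\ge3\rho/4\qquad\text{for all }\omega\in\Omega,\ p\in U .
\end{equation}

\smallskip\noindent{\it Step 3: a set on which calibration fails.}
We claim that for each $m$ the following event is enforceable: for some $z\in O$ and
some $n$,
\begin{equation}\label{e:bad}
N_{C_z}(n)\ge m\quad\text{and}\quad|E_{C_z}(n)|\ge\tfrac12\rho\,N_{C_z}(n).
\end{equation}
Measurability is automatic, since there are finitely many possible sequences of
forecasts and outcomes of each length.

Continue a given finite schedule by trials. Before trial $j$, let $F$ be the finite
set of all forecasts that could have been issued so far, and take $z_j$ from
(\ref{e:avoid}). Choose $\theta^{(j)}\in B$ in the interior of $C_{z_j}$, and put
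$R_j=C_{z_j}\cap U$. No earlier forecast lies in $R_j$.

By Lemma~\ref{l:track}, the total number $t$ of steps with a forecast outside $U$ is
almost surely finite. By Lemma~\ref{l:trials}, infinitely many trials succeed. At
the $L_j$th visit to $R_j$ in a successful trial, (\ref{e:far}) and the convexity of
$U$ give
\[
L_j\le N_{C_{z_j}}\le L_j+t,\qquad|E_{C_{z_j}}|\ge\tfrac34\rho L_j-t .
\]
Since $L_j\to\infty$, the claim follows.

Apply Lemma~\ref{l:enforce} to these events, for all $m$ and all $O$ in a countable
base of $Z^*$. For a given play, the set of $z\in Z^*$ that satisfy (\ref{e:bad}) for
some $n$ is open, by the choice of topology. On the outcome sequence supplied by the
lemma, this set is almost surely dense for every $m$. By Baire's theorem one $z$
works for all $m$, and the forecasts are not calibrated on $C_z$.

A strategy that is not admissible fails by definition. So \emph{every} finitely
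supported strategy fails, with positive probability, on some fixed outcome sequence.

\smallskip\noindent{\it Step 4: arbitrary strategies.}
Let $f=(f_n)$ be any strategy. Let $A$ be the set of pairs of sequences $(\omega,u)$
for which its forecasts are not calibrated on some member of $\CC$ or on some
rational box. This set is analytic.

Let $\tau=(u_{n,j}:n\ge1,\ 1\le j\le2^n)$ be an array of independent uniform numbers.
For fixed $\tau$, consider the strategy that draws independent uniform indices
$j_n\le2^n$ and runs $f$ with $u_n=u_{n,j_n}$. It is finitely supported, so $A$ has
positive probability on some outcome sequence $\omega(\tau)$. By (D2) and (D3) we can
choose $\omega(\tau)$ measurably. Let $\mathbf Q$ be the law of
$(\omega(\tau),(u_{n,j_n})_n)$ for random $\tau$. Then $\mathbf Q(A)>0$.

Let Reality draw $\omega_n$ from its $\mathbf Q$-conditional law given
$(\omega_{<n},u_{<n})$. Let $\mathbf P$ be the law of $(\omega,u)$ when she plays in
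this way against $f$. Put $X_n=(\omega_{\le n},u_{<n})$. Under $\mathbf Q$ each $u_n$
is uniform, so the chain rule for relative entropy gives
$D(\mathbf Q\Vert\mathbf P)=\sum_nI(u_n;X_n)$, with the mutual information $I$ computed
under $\mathbf Q$.

The index $j_n$ is independent of $(\tau,X_n)$. The numbers
$u_{n,1},\dots,u_{n,2^n}$ are independent of each other and of $u_{<n}$. Therefore
\[
I(u_n;X_n)\le2^{-n}\sum_jI(u_{n,j};X_n)
\le2^{-n}I\bigl((u_{n,j})_j;\omega_{\le n}\mid u_{<n}\bigr)
\le2^{-n}n\ln(d+1).
\]
Thus $D(\mathbf Q\Vert\mathbf P)<\infty$. So $\mathbf Q$ is absolutely continuous with
respect to $\mathbf P$, and $\mathbf P(A)>0$. The strategy $f$ is not universal.
\end{pf}

\begin{corollary}\label{c:convex}
Some finitely supported strategy is universal for the family of all convex subsets
of $\PP$. In particular, binary forecasts can be made well-calibrated with
probability one on every outcome sequence.
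\end{corollary}

\begin{pf}
Let a convex set $C$ contain a cube of side $1/m$, and let $x\in C$ and $r\le1$. The
homothety with centre $x$ and ratio $r$ maps this cube to a cube of side $r/m$ that
lies in $C$ within distance $r$ of $x$. Some finite set meets all cubes of side $r/m$
in $\PP$. So, for each $m$, these sets $C$ form a discretizable family, and
Theorem~\ref{t:main}(a) covers all convex sets with nonempty interior.

The sets $F_k$ in its proof can be chosen so that no hyperplane contains $d+1$ points
of $\bigcup_kF_k$. A convex set with empty interior then meets $\bigcup_kF_k$ in a
fixed finite set $V$. Calibration on it follows from (\ref{e:close}) and
(\ref{e:noise}).
\end{pf}

For example, consider a decision maker with finitely many actions, who responds
optimally to the forecast and breaks ties in a fixed order. Each action is used on a
convex set $C$. The gain from replacing it by another action is at most a constant
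times $|E_C(n)|$; see~\cite{RS}. So, simultaneously for all such decision makers,
every action used infinitely often has asymptotically no regret \emph{per use}.

\medskip\noindent{\it Rules that depend on the past.}
Let $s_1,s_2,\dots$ be rules that decide from the past whether to select the next
step. The construction in part (a) also gives calibration on all the subsequences
``$s_j$ selects $n$ and $p_n\in C$'', $C\in\CC$. Keep a separate list for each cell of
level $k$ and each pattern of decisions of $s_1,\dots,s_k$. For each $j$, multiply the
exponent of each test by the decision of $s_j$, and its weight by $2^{-j}$. When $k>j$,
the exhausted parent list was used only at steps selected by $s_j$, so the proof is
unchanged.

\medskip\noindent{\it A family of VC dimension one.}
Take pairwise disjoint nondegenerate closed intervals
$I_0,I_1,\ldots\subset(1/4,3/4)$. For the words $\sigma\in\mathbb N^k$ take pairwise
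disjoint nonempty open intervals $B_\sigma\subset I_k$. For $z\in\mathbb N^{\mathbb N}$,
let $C_z$ be the union of the $B_\sigma$ over all prefixes $\sigma$ of $z$. This is a
Borel family of regular sets, and it shatters no pair of points.

Fix $\sigma\in\mathbb N^k$ and $0<r<\dist(I_{k+1},I_0\cup\dots\cup I_k)$. Given a
finite $F$, for all large $j$ and all $z$ beginning with $\sigma j$ we have
$C_z\cap F\subseteq I_0\cup\dots\cup I_k$. Then $C_z\cap F$ is not an $r$-net of $C_z$.
So every discretizable subfamily is nowhere dense in $\mathbb N^{\mathbb N}$. By Baire's
theorem and Theorem~\ref{t:main}(b), no strategy is universal for this family.

\medskip
For the family of all open sets, Reality only needs to toss a coin.

\begin{proposition}
Let $d=1$ and let the strategy be admissible. Choose $\theta$ uniformly in $(1/4,3/4)$,
and let the outcomes be independent with mean $\theta$. Almost surely there is an open
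set on which the forecasts are not calibrated.
\end{proposition}

\begin{pf}
Given the $u_i$, only countably many forecasts are possible. So almost surely
$p_n\ne\theta$ for all $n$, while $p_n\to\theta$ by Lemma~\ref{l:track}. Hence each value
is issued finitely often and is isolated among the values issued.

Divide time into blocks. Block $j$ lasts until $b_j=1+\lfloor\log_4j\rfloor$ of its steps
have had forecasts that were not issued before the block. Let $V_j$ be the set of these
forecasts. With conditional probability at least $4^{-b_j}\ge1/(4j)$, all $b_j$
corresponding outcomes are $1$. So this happens infinitely often.

Among these blocks choose $j_1<j_2<\cdots$ so that $b_{j_m}$ is at least $m$ times the
total number of visits ever made to $V_{j_1}\cup\dots\cup V_{j_{m-1}}$. Let $C$ be an
open set that contains exactly those issued values that lie in $\bigcup_mV_{j_m}$. Along
the ends of the blocks $j_m$, we have $E_C/N_C\to1-\theta$.
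\end{pf}

\section{The rate of calibration}\label{s:rate}

A \emph{polytope} is a subset of $\PP$ with nonempty interior that is defined by
finitely many strict or non-strict linear inequalities. Put
\[
\alpha_d=\frac12\quad(d\le3),\qquad\alpha_d=\frac{d-2}{d-1}\quad(d\ge3).
\]
The constants in the $O$-notation may depend on the set, the exponent and the play,
but not on $n$.

\begin{theorem}\label{t:rate}
\begin{itemize}
\item[\rm(a)] There is a finitely supported strategy such that, against every strategy
of Reality, almost surely
\begin{equation}\label{e:rate}
E_C(n)=O(N_C(n)^\alpha)\quad\text{for every polytope }C
\end{equation}
holds for every $\alpha>\alpha_d$. If $d\le2$, then moreover
$E_C(n)=O\bigl(\sqrt{N_C(n)\ln N_C(n)}\bigr)$ whenever $N_C(n)\to\infty$.
\item[\rm(b)] If $\alpha<\alpha_d$, then for every strategy there is an outcome sequence
on which {\rm(\ref{e:rate})} fails with positive probability.
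\end{itemize}
\end{theorem}

\begin{pf}[Proof of (a)]
We use levels $k\ge d+2$. Let $G_k$ be the set of points of $2^{-k}\mathbb Z^d$ in the
interior of $\PP$ in $\mathbb R^d$, and put $r_k=(k+1)2^{-k}$. Every $q\in\PP$ is within
$r_k$ of $G_k$. To see this, move $q$ a fraction $(d+1)2^{-k}$ of the way to the
barycentre and round its coordinates down. Let
\[
M_k=\lceil2^{k/2}\rceil\quad(d\le2),\qquad M_k=\lceil2^{\sqrt k}\rceil\quad(d\ge3).
\]

The rounding rule uses the cell of least level $k$ that contains $q_n$ and has been used
fewer than $M_k$ times. It rounds $q_n$ at random to a corner of the corresponding cube,
preserving the mean. It then adds $2^{-k}\xi$, where $\xi$ is independent and uniform on
$\{-k,\dots,k\}^d$. If the result lies in $G_k$, it is $p_n$. Otherwise $p_n$ is a point
of $G_k$ nearest to $q_n$. In both cases $|p_n-q_n|\le r_k$.

Below, $C$ is any polytope with $N=N_C(n)\to\infty$, and $k(n)$ is the largest level of a
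step $i\le n$ with $p_i\in C$. The null sets that we discard do not depend on $C$.

\smallskip\noindent{\it The number of visits.}
Let $J$ be a cell of level $k$, and let $y\in G_k$ satisfy $\dist(y,J)\le(k-1)2^{-k}$.
Each use of $J$ issues $y$ with conditional probability at least $\gamma_k=(2k+1)^{-d}$.
By Azuma's inequality, the probability that $J$ is used $M_k$ times but issues $y$ fewer
than $\gamma_kM_k/2$ times is at most $\exp(-\gamma_k^2M_k/8)$. There are at most
$(2^k+1)^{2d}$ pairs $(J,y)$ of level $k$. So almost surely this happens for only
finitely many pairs.

Suppose a step of level $k+1$ issues $p\in C$. The parent $J$ of its cell has already
been used $M_k$ times. By the homothety argument of Corollary~\ref{c:convex}, there is
$y\in C\cap G_k$ with $|y-p|=O(2^{-k})$. For large $k$,
\[
\dist(y,J)\le r_{k+1}+O(2^{-k})\le(k-1)2^{-k}.
\]
So $C$ has been visited at least $\gamma_kM_k/2$ times. It follows that
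\begin{equation}\label{e:level}
k(n)=O(\ln N)\quad(d\le2),\qquad k(n)=O(\ln^2N)\quad(d\ge3).
\end{equation}

\smallskip\noindent{\it The martingale part.}
Call a step $i$ of level $j$ \emph{inner} for a set $V$ if all points of
$2^{-j}\mathbb Z^d$ within $r_j$ of $q_i$ belong to $V\cap G_j$. At such a step $p_i\in V$,
and $p_i$ has conditional mean $q_i$. Put
\[
X_i(V)=\begin{cases}\omega_i-p_i&\text{if step $i$ is inner for $V$},\\
\one_V(p_i)(\omega_i-q_i)&\text{otherwise}.\end{cases}
\]
By Hoeffding's lemma, $\exp(2^{-l}\langle v,X_i(V)\rangle-4^{-l}\one_V(p_i))$ is a test for
each integer $l\ge0$ and each $v\in\{\pm e_1,\dots,\pm e_d\}$.

Let $V$ range over the subsets of $G_k$ cut out by $m$ linear inequalities. Half-spaces have
VC dimension $d+1$, so by Sauer's lemma there are at most $2^{kmd(d+1)}$ such subsets. Apply
Lemma~\ref{l:minimax} with weights $2^{-kmd(d+1)-k-m-l}$. Almost surely, for all these tests
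and all $n$,
\begin{equation}\label{e:mart}
\Bigl|\sum_{i\le n}X_i(V)\Bigr|\le2^{-l}N_V(n)+2^l\bigl(\ln W+kmd(d+1)+k+m+l\bigr).
\end{equation}

Take $k=k(n)$ and $V=C\cap G_k$. Then $X_i(V)=X_i(C)$ and $\one_V(p_i)=\one_C(p_i)$ for
$i\le n$. For a step of level $j\le k$ this holds because $G_j\subseteq G_k$. A step of higher
level is neither selected by, nor inner for, either set. Choosing $2^l$ within a factor $2$ of
$\sqrt{N/(k+\ln N)}$, we obtain
\begin{equation}\label{e:X}
\sum_{i\le n}X_i(C)=O\Bigl(\sqrt{N(k(n)+\ln N)}\Bigr).
\end{equation}

\smallskip\noindent{\it The boundary part.}
The difference $E_C(n)-\sum_{i\le n}X_i(C)$ is the sum of $q_i-p_i$ over the steps that are
selected by $C$ but are not inner. If such a step has level $j$, then $q_i$ is within $r_j$ of
the boundary of $C$ in $\mathbb R^d$. This boundary lies in finitely many hyperplanes. So at
most $cj2^{j(d-1)}$ cells of level $j$ are involved, where $c$ depends on $C$. For
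$0<\beta<1$, the difference therefore has norm at most
\[
\sum_jr_j\min\{N,\,cj2^{j(d-1)}M_j\}\le N^\beta\sum_jr_j\bigl(cj2^{j(d-1)}M_j\bigr)^{1-\beta}.
\]
If $d\le2$, the last series converges for $\beta=1/2$. If $d\ge3$, it converges for every
$\beta>\alpha_d$. Together with (\ref{e:level}) and (\ref{e:X}), this proves (a).
\end{pf}

The remaining lower bounds use cones. Write $p=(p',h(p))$, where the \emph{height} $h(p)$ is
the last coordinate. For $d\ge2$ put $a=1/(4d)$ and $B_0=(a,2a)^d$. For $x\in B_0$ define the
polytope
\[
C_x=\{p\in\PP:h(p)-h(x)>|p'-x'|\}.
\]
Under any mean in $B_0$ the outcome $0$ has probability more than $1/2$. Every point of $C_x$
has height more than $a$. So if $C_x$ has been visited at $L$ steps with outcome $0$ and at no
more than $t$ other steps, then
\begin{equation}\label{e:cone}
L\le N_{C_x}\le L+t,\qquad|E_{C_x}|\ge aL-t .
\end{equation}
For an open rational cube $B\subseteq B_0$, let $\mathcal G(B,m)$ be the event that, for some
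$x\in B$ and some $n$,
\[
N_{C_x}(n)\ge m\quad\text{and}\quad|E_{C_x}(n)|\ge\tfrac12aN_{C_x}(n).
\]

\begin{lemma}\label{l:cone}
If $\mathcal G(B,m)$ occurs for all $m$ and all rational cubes $B$ in some nonempty open subset
of $B_0$, then the forecasts are not calibrated on some $C_x$.
\end{lemma}

\begin{pf}
If $y\in C_x$, then $C_y\subseteq C_x$. If $y$ is also close enough to $x$, the two cones select
the same steps up to time $n$. So, for each $m$, the points $x$ with the stated property contain
a dense open subset of the given open set. Apply Baire's theorem.
\end{pf}

The same observation shows that $x$ may be taken rational in the definition of
$\mathcal G(B,m)$. So this event is a countable union of Borel events, each depending on
finitely many steps.

\begin{pf}[Proof of Theorem~\ref{t:rate}(b)]
First let $\alpha\le1/2$. We use the two selection rules of Oakes and V'yugin. Let the outcomes
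be independent and uniform on $\{0,e_d\}$. Put $\sigma_i=1$ if $h(p_i)\le1/2$ and $\sigma_i=-1$
otherwise. Then
\[
\sum_{i\le n}\sigma_i(h(\omega_i)-h(p_i))\ge\sum_{i\le n}\sigma_i(h(\omega_i)-1/2).
\]
The right side is half of a simple random walk, so its ratio to $\sqrt n$ is almost surely
unbounded above. Thus (\ref{e:rate}) fails for $\{h\le1/2\}$ or for $\{h>1/2\}$. Fubini's
theorem gives a fixed sequence.

Now let $d\ge4$ and $1/2<\alpha<\alpha_d$, so that $1/(1-\alpha)<d-1$. Nonempty rational boxes
are polytopes, so we may assume that the strategy is admissible. Put
$H_y=\{p\in\PP:h(p)>y\}$. Let $\mathcal H(B,m)$ be the event that
\[
|E_{H_y}(n)|>mN_{H_y}(n)^\alpha\quad\text{for some }y\in h(B)\text{ and some }n .
\]
This inequality persists when $y$ is increased slightly, so $y$ may be taken rational. We claim
that $\mathcal G(B,m)\cup\mathcal H(B,m)$ is enforceable.

Let $y_0$ be the height of the centre of $B$, and let $S=\{x\in B:h(x)=y_0\}$. Continue a given
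schedule of length $t$ by trials whose means $\theta^{(j)}$ are independent and uniform on $S$.
Let $C^+_x$ be defined like $C_x$, with a non-strict inequality. Put
$x_j=\theta^{(j)}-2^{-i}e_d$, where $i\ge1$ is the least integer such that $x_j\in B$ and every
earlier forecast in $C_{x_j}$ lies in $C^+_{\theta^{(j)}}$. Take $R_j=C_{x_j}$.

Put $s_n=\max\{h(p_n)-y_0,0\}$. We first show that almost surely, unless $\mathcal H(B,m)$ occurs,
\begin{equation}\label{e:heights}
\sum_ns_n^{d-1}<\infty .
\end{equation}
After step $t$, the variables $h(\omega_n)-y_0$ have conditional mean zero. Consider their sum
over the first $N$ steps $n>t$ with $s_n>2^{-i}$. By Azuma's inequality, the probability that
these steps exist and the sum exceeds $N^\alpha$ is at most $\exp(-N^{2\alpha-1}/2)$. These bounds
are summable over the pairs $i\ge1$, $N\ge2^i$. So almost surely, for all large $i$, the sum is at
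most $N^\alpha$ whenever $N\ge2^i$ and the steps exist.

For large $i$, the height $y=y_0+2^{-i}$ lies in $h(B)$. If $\mathcal H(B,m)$ does not occur, then
at the $N$th of these steps
\[
2^{-i}N-N^\alpha-t\le|E_{H_y}|\le m(N+t)^\alpha .
\]
Hence $\#\{n:s_n>2^{-i}\}=O(2^{i/(1-\alpha)})$, and (\ref{e:heights}) follows.

The set of $\theta\in S$ with $p_n\in C^+_\theta$ has $(d-1)$-dimensional volume at most
$(2s_n)^{d-1}$. For an integer $n_0$, let $A_j$ be the event that no forecast issued after step
$n_0$ and before trial $j$ lies in $C^+_{\theta^{(j)}}$. If (\ref{e:heights}) holds, then for some
$n_0$ we have $\mathbf P(A_j\mid\mathcal F_j)\ge1/2$ for all $j$. Apply Lemma~\ref{l:trials} for
each value of $n_0$. We find infinitely many successful trials whose cone had been visited at most
$n_0$ times before the trial. By (\ref{e:cone}), $\mathcal G(B,m)$ occurs. This proves the claim.

By Lemma~\ref{l:enforce}, on some fixed sequence almost surely
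$\mathcal G(B,m)\cup\mathcal H(B,m)$ occurs for all $B$ and $m$. If all the events
$\mathcal H(B,m)$ occur, then for each $m$ the heights $y$ satisfying the defining inequality
contain a dense open subset of $(a,2a)$. By Baire's theorem, (\ref{e:rate}) fails for some $H_y$.

Otherwise some $\mathcal H(B,m_0)$ fails. Then $\mathcal H(B',m)$ fails for all $B'\subseteq B$ and
$m\ge m_0$. So $\mathcal G(B',m)$ occurs for all $B'\subseteq B$ and all $m$. By
Lemma~\ref{l:cone}, (\ref{e:rate}) fails for some $C_x$.
\end{pf}

\section{Calibration and Skeptic's capital}\label{s:skeptic}

We now add Skeptic to the game, as in~\cite{VS,Vy}. He starts with capital $\KK_0=1$. At the
beginning of step $n$ he announces a function $S_n:\PP\to\mathbb R^d$, chosen on the basis of the
past forecasts and outcomes. His capital becomes
\[
\KK_n=\KK_{n-1}+\langle S_n(p_n),\omega_n-p_n\rangle .
\]
He must keep it nonnegative whatever the other players do.

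Forecaster can keep this capital almost surely bounded. This is the theorem of Vovk and Shafer, or
Lemma~\ref{l:minimax} with $p_n=q_n$. By Corollary~\ref{c:convex} he can also be calibrated on all
polytopes. Whether he can do both depends on the number of outcomes.

\begin{theorem}\label{t:skeptic}
\begin{itemize}
\item[\rm(a)] Let $d=1$. For every strategy of Skeptic, Forecaster has a finitely supported strategy
with the following property. Against every strategy of Reality, almost surely $\KK_n$ is bounded,
the forecasts are calibrated on all intervals, and the bounds of Theorem~\ref{t:rate}(a) hold.
\item[\rm(b)] Let $d\ge2$. There are a strategy of Skeptic and a schedule such that, for every
strategy of Forecaster, almost surely either $\KK_n\to\infty$ or the forecasts are not calibrated on
some polytope.
\end{itemize}
\end{theorem}

Both parts rest on the known connection between bounded capital and square-summable differences of
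forecasts; see Vovk~\cite{Vo}. We give the estimates that we need.

\begin{pf}[Proof of (a)]
Use the rounding rule and tests of Theorem~\ref{t:rate}(a). The forecasts lie in $(0,1)$. Put
$b_n=\KK_n/\KK_{n-1}$, with $0/0=1$, and
\[
\chi_n=\frac{(p_n-q_n)^2}{p_n(1-p_n)} .
\]
Regard $b_n$ as a function of the outcome. Since $\sum_\omega p_n(\omega)b_n(\omega)=1$, the
Cauchy--Schwarz inequality gives
\[
\sum_\omega q_n(\omega)\sqrt{b_n(\omega)}
\le\Bigl(\sum_\omega\frac{q_n(\omega)^2}{p_n(\omega)}\Bigr)^{1/2}=\sqrt{1+\chi_n}\le e^{\chi_n/2}.
\]
So $\sqrt{b_n}\,e^{-\chi_n/2}$ is a test. Add it with weight $1$. Then
$\KK_n\le W^2\exp(\sum_i\chi_i)$.

A cell of level $k$ at distance $i2^{-k}$ from $\{0,1\}$ issues only forecasts with
\[
p(1-p)\ge2^{-k-1}\max\{1,i-k-1\}.
\]
The reciprocals of these bounds, summed over the cells of level $k$, total $O(k2^k)$. So the steps of
level $k$ contribute $O(M_kr_k^2k2^k)=O(k^32^{-k/2})$ to $\sum_i\chi_i$. This is summable in $k$, and
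$\KK_n$ is bounded.

Intervals of positive length are polytopes, so Theorem~\ref{t:rate}(a) covers them. For a one-point
interval, use (\ref{e:mart}) with a fixed $V$, together with $p_n-q_n\to0$.
\end{pf}

\begin{pf}[Proof of (b)]
{\it The schedule.} List the open rational cubes in $B_0$ as $B_1,B_2,\dots$, each infinitely often.
Suppose that stage $m$ begins after $t$ steps, and put $L=m(t+1)$. Choose $\eta\in(0,1/2)$ so small
that the grid $\Gamma=B_m\cap\eta\mathbb Z^d$ satisfies
\[
\#\Gamma\ge\tfrac12\operatorname{vol}(B_m)\eta^{-d},\qquad(1-4^{-L})^{\#\Gamma/2}\le2^{-m}.
\]
Go through the points $x\in\Gamma$ in order of nondecreasing height. For each $x$, use the mean
$\theta_x=x+(\eta/2)e_d$ during a block of $L+\lceil\eta^{-3}\rceil$ steps. The outcome $0$ has
probability at least $1/4$ throughout. This schedule does not depend on Forecaster.

\smallskip\noindent{\it Skeptic's strategy.}
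Let $S_n(p)=\KK_{n-1}(\theta_n-p)/4$. Then $\KK_n=\KK_{n-1}(1+\zeta_n)$, where
$\zeta_n=\langle\theta_n-p_n,\omega_n-p_n\rangle/4$. Let $\delta_n$ be the Euclidean distance between
$p_n$ and $\theta_n$. The Euclidean diameter of $\PP$ is $\sqrt2$, so
$\zeta_n^2\le\delta_n^2/8\le1/4$ and the strategy is legal. Given the past and $p_n$, the mean of
$\zeta_n$ is $\delta_n^2/4$. From $\ln(1+\zeta)\ge\zeta-\zeta^2$ we obtain
\[
\ln\KK_n\ge\sum_{i\le n}(\zeta_i-\delta_i^2/4)+\frac18\sum_{i\le n}\delta_i^2 .
\]
By the martingale strong law, almost surely on $\{\sum\delta_i^2=\infty\}$ the first sum is negligible
compared with the second, and $\KK_n\to\infty$.

It remains to find a polytope on which calibration fails when $\sum\delta_i^2<\infty$. In that case the
sum $\beta_m$ of $|p_n-\theta_n|^2$ over stage $m$ tends to zero.

\smallskip\noindent{\it Most cones are unvisited when their blocks begin.}
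Call the block of $x$ \emph{clean} if no forecast from an earlier block of the same stage lies in $C_x$.
Suppose a forecast $p$ from the earlier block of $y$ lies in $C_x$, and put $s=|p-\theta_y|$. Then
\[
s+\eta/2-(h(x)-h(y))\ge h(p)-h(x)>|p'-x'|\ge|x'-y'|-s .
\]
Since $h(x)\ge h(y)$ and $|x-y|\ge\eta$, this gives $2s>|x-y|-\eta/2\ge|x-y|/2$. So
$\eta\le|x-y|<4s$, and at most $(12s/\eta)^d$ grid points $x$ satisfy this. As $s\le1$ and $d\ge2$, we
have $s^d\le s^2$. Hence at most $12^d\eta^{-d}\beta_m$ blocks of stage $m$ are not clean.

\smallskip\noindent{\it Every block visits its cone.}
The cone $C_x$ contains all $p\in\PP$ with $|p-\theta_x|<\eta/4$. A block with fewer than $L$ forecasts
in its cone therefore contributes at least $\eta^{-3}(\eta/4)^2>1/16$ to $\beta_m$. For large $m$ there
is no such block.

\smallskip\noindent{\it Conclusion.}
Call a block \emph{successful} if the outcome is $0$ at its first $L$ visits to its cone, or at all of
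them if there are fewer. Given the play before the block, this has probability at least $4^{-L}$.
Whether a block is clean is known when it begins. So the probability that at least half of the blocks
of stage $m$ are clean, and none of the clean ones is successful, is at most
$(1-4^{-L})^{\#\Gamma/2}\le2^{-m}$. Almost surely this happens at only finitely many stages.

Fix a rational cube $B\subseteq B_0$. For all large $m$ with $B_m=B$, at least half of the blocks are
clean, because $\beta_m\to0$. So some block is clean, is successful, and visits its cone $L$ times. At
its $L$th visit (\ref{e:cone}) holds, with $L=m(t+1)$. Thus $\mathcal G(B,m)$ occurs for arbitrarily
large $m$, and hence for all $m$. Lemma~\ref{l:cone} completes the proof.
\end{pf}

Fubini's theorem turns part (b) into an example of Oakes' type that needs no assumption of discreteness.

\begin{corollary}
With three or more outcomes, Skeptic has a strategy with the following property. For every randomized
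forecaster there is a fixed outcome sequence on which, with probability one, either Skeptic's capital
tends to infinity or calibration fails on some polytope.
\end{corollary}

\end{document}
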